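# A PERMANENT RANDOM NUMBER PROCEDURE WITH GUARANTEED OVERLAP UNDER ARBITRARY RESTRATIFICATION

Claude

*Autonomous unpublished manuscript*

#### Abstract

When a stratified survey is redesigned, the largest expected overlap between the old and new samples of primary sampling units (PSUs) is the value of a transportation problem. That problem can be exponentially large, and its reduced-size version can lose nearly all of the optimal overlap. Solving either version stratum by stratum generally destroys the independence between strata. This paper analyzes a procedure that draws all samples from one permanent list of random numbers. It reproduces exactly any fixed-size design whose conditional inclusion probabilities are known, including the independence of its strata. Its guarantees allow arbitrary changes of strata and probabilities, and do not depend on the size of the population or the number of strata.

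If both designs select a fixed number, at most $m$, of PSUs from each of their independent strata, the expected number of PSUs added or dropped is at most $30m^2$ times the minimum over all joint distributions of the two designs. The expected overlap is at least $1/(2m)$ times the maximum. If both designs are conditionally negatively correlated, as stratified simple random, conditional Poisson and Sampford designs are, the overlap factor is $1/2$ for every $m$. For such designs with equal total sample sizes, the fraction of the sample replaced also tends to zero with the optimal fraction, uniformly in the sample size. No permanent random number procedure can improve the constants $1/(2m)$ and $1/2$, or replace $30m^2$ by $o(m)$.

KEYWORDS: Correlated sampling; Negative dependence; Permanent random numbers; Sample redesign; Transportation problem.

## 1. INTRODUCTION

A survey organization that changes its design usually wants to keep as many sample PSUs as it can, without disturbing the probabilities that the new design prescribes. Keyfitz (1951) showed how to do this with one PSU per stratum and unchanged strata. Causey, Cox and Ernst (1985) expressed the general case as a transportation problem.

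Ernst and Ikeda (1994) describe two obstacles to using that solution. One is size, since a new stratum can have exponentially many possible intersections with the initial sample. Their reduced-size procedure overcomes this and performed well on the Survey of Income and Program Participation (SIPP). They also proved, however, that it can attain an arbitrarily small fraction of the optimal overlap. The other obstacle is dependence between the initial strata, which can put the required joint probabilities out of reach. The reduced-size procedure assumes independence, but a sample obtained by overlapping generally lacks it. Thus the procedure ordinarily cannot be used at two successive redesigns.

This raises the question of whether a single procedure can be small, preserve independence, and be provably comparable to the optimum under every restratification. We show that it can. The procedure reads a permanent list of pairs $(j,u)$ and selects PSU $j$ if $u$ is less than its inclusion probability conditional on the PSUs already selected. We call it the *common-list procedure*. Its ingredients are familiar, and the contribution of this paper is the analysis.

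We assume throughout that PSU definitions are unchanged, that strata are sampled independently with fixed sample sizes, and that the joint inclusion probabilities are known. There are two main results.

The first concerns *turnover*, the expected number of PSUs added or dropped, which is what drives the cost of a redesign. With at most $m$ PSUs per stratum and arbitrary joint probabilities within strata, the turnover is at most $30m^2$ times the least turnover of any procedure that reproduces both designs.

The second concerns designs whose PSUs remain negatively correlated after conditioning on the inclusion of other PSUs. For any two such designs, every PSU is in both samples with probability at least half the smaller of its two inclusion probabilities. This holds for any number of PSUs per stratum, and no permanent random number procedure has a better constant.

Since each sample is drawn without reference to the other design, these results hold for every pair in an unlimited sequence of redesigns.

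Section 2 fixes notation and reviews earlier work. Section 3 gives the algorithm. Sections 4 and 5 contain the bounds on overlap and turnover, together with limits that apply to all permanent random number procedures. Section 6 returns to the examples of Ernst and Ikeda. The longer proofs are in the appendices.

## 2. REVIEW OF EARLIER PROCEDURES

We begin with notation. The PSUs of the whole population are $1,\dots,n$. A *design* is a probability distribution on the subsets of a given size. Inclusion probabilities may be zero. Let $I$ and $N$ be the initial and new samples, and for a set $J$ put $p_J=P(J\subset I)$ and $\pi_J=P(J\subset N)$. As usual we write $p_i,p_{ij},\pi_i,\pi_{ij}$ for sets of one or two PSUs. Define

$$
p_j(J)=p_{J\cup\{j\}}/p_J\quad\text{if } j\notin J \text{ and } p_J>0,\qquad p_j(J)=0\quad\text{otherwise},\tag{2.1}
$$

and define $\pi_j(J)$ likewise.

Initial strata are denoted by $G$ and new strata by $H$. The two strata containing $j$ are $G(j)$ and $H(j)$. The sets $I\cap G$ are independent and have fixed sizes $m'_G\ge1$, and the sets $N\cap H$ are independent and have fixed sizes $m_H\ge1$. An unstratified design has one stratum. If $p_J>0$, then

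$$
p_j(J)=p_j(J\cap G(j)),\qquad \sum_{j\in G}p_j(J)=m'_G-|J\cap G|,\qquad \sum_{j=1}^n p_j(J)=|I|-|J|,\tag{2.2}
$$

and similarly for the new design.

The expected overlap of a procedure is $\Omega=E|I\cap N|$. Its turnover is

$$
D=E|I\triangle N|=|I|+|N|-2\Omega .\tag{2.3}
$$

Maximizing $\Omega$ is the same as minimizing $D$, but approximating them are different tasks. When the two designs are close, a bound on turnover is much the stronger statement.

### 2.1 Transportation Procedures

Let $\Omega_O$ be the maximum of $\Omega$ over all joint distributions of $(I,N)$ that have the two designs as marginals, and let $D_O$ be the corresponding turnover. This is the problem of Causey, Cox and Ernst, posed for the whole population.

In practice a separate problem is solved for $(I\cap H,N\cap H)$ in each new stratum $H$. Let $\Omega_S$ and $D_S$ be the sums of these stratumwise optima. The stratumwise solution need not leave the new strata independent, so it solves a relaxation, and

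$$
\Omega_O\le\Omega_S\le\sum_{i=1}^n\min\{p_i,\pi_i\}.\tag{2.4}
$$

The procedures of Ernst (1986), for incomplete information on the initial design, and of Ernst and Ikeda (1994) also work stratum by stratum.

### 2.2 Permanent Random Number Procedures

By a *permanent random number (PRN) procedure* we mean any rule that takes a design and a random element $\omega$ and returns a sample with exactly that design as its distribution. The same $\omega$ is used for all designs.

Ohlsson (2000) gave a PRN procedure, exponential sampling, that allows restratification, keeps strata independent, and extends to several PSUs per stratum by successive draws. Ernst (2001) showed how to assign its random numbers after such a sample has been selected. Grafström and Matei (2015) coordinated conditional Poisson samples by a list-sequential PRN method. We use the ideas of successive draws and retrospective assignment.

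In computer science the subject is called correlated sampling. For samples of size one, our procedure is the shared rejection method of Kleinberg and Tardos (2002) and Holenstein (2007), which Angel and Spinka (2019) formulate with a Poisson process. Bavarian et al. (2020) proved its worst-case optimality in that setting.

Naor et al. (2026) studied larger samples from a single stratum. Cesari and Colomboni (2026), completing an argument of Anari, Haqi and Ma (2026), obtained turnover at most $6\sum_i|p_i-\pi_i|$ for two conditional Poisson designs of the same size. In that special case their bound is better than ours. It does not cover other prescribed joint probabilities. Nor can a bound of that form cover restratification, which may force turnover even when $p_i=\pi_i$ for all $i$.

For general metric costs, Li and Anantharam (2019), following Kleinberg and Tardos (2002) and Charikar (2002), obtain a factor that is logarithmic in the number of possible outcomes. For survey samples, that factor grows with the total sample size. We know of no earlier guarantee that is independent of the number of strata and covers restratification with arbitrary joint probabilities.

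## 3. THE ALGORITHM FOR THE COMMON-LIST PROCEDURE

### 3.1 Selecting a Sample from the List

The permanent list is a sequence of independent pairs $(j,u)$, with $j$ uniform on $\{1,\dots,n\}$ and $u$ independently uniform on $(0,1)$. To select the new sample:

1. Start with $J=\varnothing$ at the top of the list.
2. Read the next pair $(j,u)$. If $u<\pi_j(J)$, accept it and add $j$ to $J$.
3. Repeat Step 2 until $J$ has the required size, and put $N=J$.

The initial sample is selected from the same list using $p_j(J)$, and so is the sample for any later design. We write $\Omega_L$ and $D_L$ for the resulting overlap and turnover.

By (2.2), each stratum can be processed separately, using only the pairs of its own PSUs. With two PSUs per stratum, the threshold for $j$ is $\pi_j$ until some PSU $i$ has been selected, and is then $\pi_{ij}/\pi_i$ for $j\ne i$. Table 1 illustrates this for a stratum with $\pi_1=.5$, $\pi_2=.8$, $\pi_3=.7$, and hence $\pi_{12}=.3$, $\pi_{13}=.2$, $\pi_{23}=.5$.

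Table 1. Selection of Two PSUs from a Common List

| Pair read | Threshold | $J$ afterward |
| :---: | :---: | :---: |
| $(1,.62)$ | $.5$ | $\varnothing$ |
| $(3,.41)$ | $.7$ | $\{3\}$ |
| $(1,.35)$ | $2/7$ | $\{3\}$ |
| $(2,.55)$ | $5/7$ | $\{2,3\}$ |

**Theorem 3.1.** *The procedure returns a sample with exactly the prescribed design. In particular, its strata are independent. In a stratum $H$ of $n_H$ PSUs, the expected number of pairs read is $n_H(1+1/2+\dots+1/m_H)$.*

Proof: See Appendix A.

### 3.2 Modification When the Initial Sample Has Already Been Selected

Suppose that $I$ was selected by some other method from a known design. Arrange its elements in uniformly random order $i_1,i_2,\dots$, and start with $J=\varnothing$. Generate independent pairs $(j,u)$ as before, and treat each as follows.

- If $u\ge p_j(J)$, enter the pair in the list unchanged.
- Otherwise let $k=|J|+1$, enter $(i_k,u')$ with $u'$ uniform on $(0,p_{i_k}(J))$, and add $i_k$ to $J$.

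**Theorem 3.2.** *The sample $I$ and this list have the same joint distribution as in Section 3.1.*

Proof: See Appendix A.

All the results below therefore apply to an existing sample. The construction does not help if earlier overlapping has left the initial design unknown. Once a common list is adopted, however, that difficulty does not arise again.

## 4. RELATIONSHIP BETWEEN COMMON-LIST OVERLAP AND OPTIMAL OVERLAP

Put $\mu_i=\min\{p_i,\pi_i\}$. No procedure can place PSU $i$ in both samples with probability greater than $\mu_i$. Our lower bounds are multiples of $\mu_i$, so by (2.4) they compare $\Omega_L$ with both $\Omega_O$ and $\Omega_S$.

**Theorem 4.1.** *If the initial and new designs select at most $m'$ and $m$ PSUs per stratum, respectively, then $P(i\in I\cap N)\ge\mu_i/(m+m')$ for every $i$.*

Proof: Consider the first pair $(j,u)$ for which either $j\in G(i)$ and $u<p_j$, or $j\in H(i)$ and $u<\pi_j$. It is uniformly distributed on a set of total length at most $m+m'$. With probability at least $\mu_i/(m+m')$ it has $j=i$ and $u<\mu_i$, and then both samples accept it. ∎

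Some dependence on $m$ is unavoidable. If $I$ is a random row of an $m\times m$ array and $N$ is a random column, then $\sum_i\mu_i=m$, but the overlap is always 1. Either of the following conditions removes this dependence. We state them for the initial design.

**(C1)** Whenever $p_j(J)>0$, we have $p_i(J\cup\{j\})\le p_i(J)$ for all $i$.

**(C2)** Whenever $p_J>0$, the symmetric matrix $\Gamma$ with entries $\Gamma_{ij}=p_i(J)\,[\,p_j(J)-p_j(J\cup\{i\})\,]$ is positive semidefinite.

Each condition holds for a stratified design if it holds in every stratum.

Condition (C1) is conditional negative correlation. By iteration it gives

$$
p_j(J)\le p_j(K)\quad\text{for all } j,\quad\text{if } K\subset J \text{ and } p_J>0 .\tag{4.1}
$$

It is automatic with one PSU per stratum. With two, it is just $p_{ij}\le p_ip_j$, the usual requirement for a nonnegative Sen–Yates–Grundy variance estimator. For any sample size, it holds for strongly Rayleigh designs (Borcea, Brändén and Liggett 2009) and for simple random, conditional Poisson, Sampford and Pareto sampling (Brändén and Jonasson 2012).

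Condition (C2) says that, given $J\subset I$, sampling the remaining $r=|I|-|J|$ PSUs is never less efficient than sampling them with replacement. This is a conditional form of the property studied by Gabler (1984). To see the equivalence, let $v$ be the vector of the $p_j(J)$, with $r\ge1$. The two covariance matrices are $\operatorname{diag}(v)-\Gamma$ and $\operatorname{diag}(v)-vv^{T}/r$. Since $\Gamma\mathbf 1=v$ and $\mathbf 1^T\Gamma\mathbf 1=r$, the Cauchy–Schwarz inequality shows that $\Gamma-vv^T/r$ is positive semidefinite exactly when $\Gamma$ is.

Moreover, $-\Gamma$ is the Hessian at $\mathbf 1$ of the logarithm of a partial derivative of the design's generating polynomial. Hence (C2) holds for all completely log-concave designs, such as the uniform distribution on the bases of any matroid (Anari, Oveis Gharan and Vinzant 2018).

**Theorem 4.2.** *If both designs satisfy (C1), then for every $i$,*

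$$
P(i\in I\cap N)\ \ge\ \frac{\mu_i\,(1+|p_i-\pi_i|)}{2-\mu_i}\ \ge\ \max\left\{\frac{\mu_i}{2},\ p_i\pi_i\right\}.\tag{4.2}
$$

**Theorem 4.3.** *If each design satisfies (C1) or (C2), then $P(i\in I\cap N)\ge\mu_i/5$ for every $i$.*

Proofs: See Appendix B.

The next theorem shows that the constant in Theorem 4.1 is best possible for all $m$ and $m'$, even relative to $\Omega_O$. Its case $m=m'=1$, which is due to Bavarian et al. (2020), shows the same for the constant $1/2$ in Theorem 4.2.

**Theorem 4.4.** *For all $m,m'\ge1$ and $\varepsilon>0$ there is an $n$ with the following property. For every PRN procedure on $n$ PSUs, there are unstratified designs of sizes $m'$ and $m$ on which its expected overlap is less than $\left(\frac1{m+m'}+\varepsilon\right)\Omega_O$.*

Proof: See Appendix C.

## 5. RELATIONSHIP BETWEEN COMMON-LIST TURNOVER AND MINIMUM TURNOVER

Section 4 leaves open the possibility that the procedure replaces a large part of the sample when the optimum replaces very little. One disagreement changes the thresholds in an initial stratum and a new stratum. Each of these may meet many other strata, so disagreements might spread through the population. The next theorem limits their total effect.

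**Theorem 5.1.** *If both designs select at most $m$ PSUs per stratum, then*

$$
D_L\le 30\,m^2D_O .
$$

*No condition is imposed on the joint probabilities within strata or on the relation between the two stratifications.*

Proof: See Appendix D.

For general designs, $D_O$ cannot be replaced here by $D_S$, for this or any other procedure that preserves independence. Let $I$ be $\{1,3\}$ or $\{2,4\}$ with equal probability, and let the new design select one PSU at random from each of $\{1,2\}$ and $\{3,4\}$. Then $D_S=0<D_O$. Under (C1), however, preserving independence costs only a bounded factor.

**Theorem 5.2.** *If both designs select at most $m$ PSUs per stratum and the initial design satisfies (C1), then $D_O\le19\,m^2\,2^mD_S$.*

Proof: See Appendix E.

In particular, for two-PSUs-per-stratum designs with $p_{ij}\le p_ip_j$, the common-list turnover is within an absolute constant factor of the stratumwise optimum.

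The factor in Theorem 5.1 must grow with $m$, even under (C1).

**Theorem 5.3.** *There is a constant $c>0$ with the following property. If a PRN procedure on $2m$ PSUs has turnover at most $KD_O$ for all pairs of designs of size $m$ that satisfy (C1), then $K\ge cm$.*

Proof: Let $T(\nu,\nu')$ be the minimum expected Hamming distance over joint distributions with marginals $\nu,\nu'$ on $\{0,1\}^m$. Khot and Naor (2006) proved that if a map $\phi$ into an $L_1$ space satisfies $T(\nu,\nu')\le\|\phi(\nu)-\phi(\nu')\|\le KT(\nu,\nu')$ for all $\nu,\nu'$, then $K\ge cm$. As in Charikar (2002), we obtain such a map from the sampling procedure.

Identify $x\in\{0,1\}^m$ with the sample $\{2k-x_k:k=1,\dots,m\}$. Let $P_0$ be simple random sampling of $m$ PSUs from $2m$, and put $P_\nu=(1-\varepsilon)P_0+\varepsilon\nu$. The nontrivial inequalities in (C1) are strict for $P_0$, so for a small fixed $\varepsilon>0$ every $P_\nu$ satisfies (C1). By Kantorovich–Rubinstein duality, a transportation cost given by a metric depends only on the difference of the marginals. The minimum turnover between $P_\nu$ and $P_{\nu'}$ is therefore $2\varepsilon T(\nu,\nu')$.

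Let $\phi(\nu)$ be the function of $(\omega,i)$ that equals $1/(2\varepsilon)$ if $i$ is in the sample returned for $P_\nu$, and 0 otherwise. Then $\|\phi(\nu)-\phi(\nu')\|$ is the turnover of the procedure divided by $2\varepsilon$, and the cited result applies. ∎

Although no constant factor works for all $m$, there is a bound under (C1) that does not involve the sample size.

**Theorem 5.4.** *Suppose both designs satisfy (C1) and have the same total sample size $M$. Let $\delta=D_O/(2M)$ be the smallest attainable expected fraction of the sample replaced. Then*

$$
\frac{D_L}{2M}\le6\,\bigl(\delta\log(e/\delta)\bigr)^{1/4},
$$

*where the right side is 0 if $\delta=0$.*

Proof: See Appendix F.

## 6. APPLICATION TO THE EXAMPLES OF ERNST AND IKEDA

Their one-PSU example has initial probabilities $(.36,.24,.40)$ and new probabilities $(.50,.30,.20)$. Formula (B.2) gives

$$
\Omega_L=\frac{\sum_i\mu_i(1+|p_i-\pi_i|)}{\sum_i\max\{p_i,\pi_i\}}=.754,
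$$

compared with .8 for Keyfitz's procedure and .332 for independent selection.

Table 2 treats two of their two-PSU examples. Each concerns one new stratum, and we assume that the unspecified parts of the designs satisfy (C1). The first is the stratum of Table 1, with initial probabilities $(.6,.75,.7)$. The second is their worst case. In it, the new stratum has $k$ PSUs from different initial strata, each with initial probability $q\in(0,1)$, and two are selected by simple random sampling.

Table 2. Expected Overlap in One New Stratum

| Example | Independent selection | Reduced-size | Common-list lower bound (4.2) | Stratumwise optimum |
| :--- | :---: | :---: | :---: | :---: |
| Three PSUs | 1.39 | 1.725 | 1.535 | 1.735 |
| Worst case, $k\to\infty$ | $2q$ | $2q$ | $1+q$ | 2 |

For their largest simulated SIPP stratum, with 68 PSUs, the reduced-size problem has 5,346,466 variables. The common-list procedure reads 102 pairs on average in such a stratum.

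These are worst-case guarantees, and we have not tested the procedure on SIPP data. For a single redesign in which independence is not needed, a transportation procedure may well retain more PSUs. The constants in Section 5 are too large to serve as numerical predictions. We have not determined the best order of growth between $m$ and $m^2$ in Theorem 5.1, the best constant in Theorem 4.3, or the best exponent in Theorem 5.4.

## APPENDIX A: PROOF OF THEOREMS 3.1 AND 3.2

Let the pairs of the list arrive at the times of an independent Poisson process of rate $n$. Equivalently, each PSU has its own independent unit-rate Poisson process of points $(t,u)$ in $(0,\infty)\times(0,1)$. Let $I_t$ and $N_t$ be the sets selected by time $t$. Then $I_t$ is a finite Markov chain that moves from $J$ to $J\cup\{j\}$ at rate $p_j(J)$. This way of revealing a random set is a case of the negative-fields localization of Chen and Eldan (2022). The two lemmas below apply equally to $N_t$.

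**Lemma A.1.** *Let $I^*$ be a sample from the initial design, and let $\tau_1,\dots,\tau_n$ be independent standard exponential variables, independent of $I^*$. Put $I^*_t=\{j\in I^*:\tau_j\le t\}$. Then the paths $(I_t)$ and $(I^*_t)$ have the same distribution. Given $I^*_t=J$, the distribution of $I^*$ is the design conditioned on containing $J$. For every function $\sigma$ on subsets,*

$$
E\int_0^\infty\sigma(I^*_t)\,p_j(I^*_t)\,dt=E\bigl[\mathbf 1\{j\in I^*\}\,\sigma(I^*_{\tau_j-})\bigr].\tag{A.1}
$$

Proof: Let $M$ be the sample size. By (2.2), the chain leaves $J$ at rate $M-|J|$. Its holding times are therefore independent exponentials with rates $M,\dots,1$, independent of the sequence of PSUs selected. The probability that this sequence is $j_1,\dots,j_M$ equals

$$
\prod_{k=1}^M\frac{p_{j_k}(\{j_1,\dots,j_{k-1}\})}{M-k+1}=\frac{p_{\{j_1,\dots,j_M\}}}{M!}.
$$

The path $(I^*_t)$ has the same description. Next, for a sample $S\supset J$,

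$$
P(I^*=S,\ I^*_t=J)=p_S\,(1-e^{-t})^{|J|}e^{-t(M-|J|)},
$$

which proves the second assertion. Finally, both sides of (A.1) equal the expected number of jumps that add $j$, each weighted by $\sigma$ of the state before the jump. ∎

**Lemma A.2.** *Given the whole path $(I_t)$, the rejected points of the PSUs form independent unit-rate Poisson processes on the regions $\{(t,u):u\ge p_j(I_{t-})\}$. Independently of these and of each other, the accepted points have $u$ uniform on $(0,p_j(I_{t-}))$.*

Proof: While the state is $J$, the points below the thresholds $p_j(J)$ and the points above them form independent Poisson processes. The next jump depends only on the time and the PSU of the first point below the thresholds. Apply this at each jump, using the strong Markov property. ∎

*Proof of Theorem 3.1.* Exactness follows from Lemma A.1. When $r$ PSUs remain to be selected in $H$, each pair from $H$ is accepted with probability $r/n_H$, by (2.2). Sum the mean waiting times $n_H/r$. ∎

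*Proof of Theorem 3.2.* In Section 3.1 the accepted PSUs form a sample from the design in uniformly random order, by Lemma A.1. At each stage, the run of rejected pairs is independent of the accepted pair that ends it. The accepted $u$, given its PSU, is uniform below the threshold. The construction of Section 3.2 therefore draws the list from its conditional distribution given the ordered sample. ∎

## APPENDIX B: PROOF OF THEOREMS 4.2 AND 4.3

The pair $(I_t,N_t)$ is a finite Markov chain that is absorbed in finite expected time. In state $(J,K)$, put $r_j=\min\{p_j(J),\pi_j(K)\}$. PSU $j$ is added to both sets at rate $r_j$, to the first alone at rate $p_j(J)-r_j$, and to the second alone at rate $\pi_j(K)-r_j$. Let $\mathcal L$ be the generator, so that $\frac d{dt}Ef(I_t,N_t)=E\,\mathcal Lf(I_t,N_t)$ for every function $f$.

Fix $i$ with $\mu_i>0$, and define the following functions of the state:

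$$
x=p_i(J),\qquad y=\pi_i(K),\qquad z=\min\{x,y\},\qquad w=\max\{x,y\}.
$$

A subscript $t$ denotes their values at time $t$. Once $x$ or $y$ is zero it stays zero, and both are zero at absorption.

When $x>0$, adding $j$ to $J$ multiplies $x$ by a factor that we write as $1-\alpha_j$. Put $\alpha_j=0$ if $p_j(J)=0$. Note that $\alpha_i=1$. Define $\beta_j$ in the same way for $y$. Since $p_j(J)\,p_i(J\cup\{j\})=p_i(J)\,p_j(J\cup\{i\})$, equation (2.2) gives

$$
\sum_jp_j(J)\,\alpha_j=\sum_jp_j(J)-\sum_jp_j(J\cup\{i\})=1,\tag{B.1}
$$

and likewise $\sum_j\pi_j(K)\beta_j=1$.

Consider the first time that $i$ enters either sample. It enters both at rate $z$. It enters only the one with the larger threshold at rate $|x-y|$. In that case, by Lemma A.1 and the Markov property, it later enters the other with probability $z$. After this first time, $z=0$. Hence

$$
P(i\in I\cap N)=E\int_0^\infty z_t\,(1+|x_t-y_t|)\,dt.\tag{B.2}
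$$

*Proof of Theorem 4.2.* Under (C1), all $\alpha_j$ and $\beta_j$ are nonnegative. When $xy>0$, (B.1) gives

$$
\mathcal L(xy)=xy\Bigl(-2+\sum_jr_j\alpha_j\beta_j\Bigr)\ge-xy\,(2-z),
$$

where we kept only the term $j=i$. The inequality is trivial when $xy=0$. Taking expectations and integrating over time yields

$$
E\int_0^\infty x_ty_t\,(2-z_t)\,dt\ge p_i\pi_i .\tag{B.3}
$$

For $0\le a\le1$ and $0<b\le1$, let

$$
g(a,b)=\frac{1+b-a}{b(2-a)}=\frac{1+(1-a)/b}{2-a}=\frac1b\left(1-\frac{1-b}{2-a}\right).
$$

The last two forms show that $g$ is nonincreasing in each variable. When $z>0$, the integrand in (B.2) equals $g(z,w)\,xy\,(2-z)$. By (4.1), $z_t\le\mu_i$ and $w_t\le\max\{p_i,\pi_i\}$. Thus (B.2) and (B.3) give

$$
P(i\in I\cap N)\ge g(\mu_i,\max\{p_i,\pi_i\})\,p_i\pi_i=\frac{\mu_i(1+|p_i-\pi_i|)}{2-\mu_i}.
$$

This is clearly at least $\mu_i/2$. It is at least $p_i\pi_i$ because $g(a,b)\ge g(a,1)=1$. ∎

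*Proof of Theorem 4.3.* We first show that either condition implies

$$
\sum_jp_j(J)\,\alpha_j^2\le1\quad\text{when } x>0.\tag{B.4}
$$

Under (C1) this follows from (B.1), since $0\le\alpha_j\le1$.

Under (C2), restrict attention to the indices with $v_j=p_j(J)>0$, and let $C_{jk}=\Gamma_{jk}/\sqrt{v_jv_k}$. Both $\Gamma$ and the covariance matrix $\operatorname{diag}(v)-\Gamma$ are positive semidefinite, so the eigenvalues of $C$ lie in $[0,1]$. Therefore

$$
\sum_jC_{ij}^2=(C^2)_{ii}\le C_{ii}=v_i .
$$

Since $C_{ij}=\sqrt{v_iv_j}\,\alpha_j$, this is (B.4).

By (B.1) and (B.4), $\mathcal Lx=-x$ and $\mathcal L(x^2)\le-x^2$. Put $X=x_t/p_i$, $Y=y_t/\pi_i$ and $s=e^{-t}$. Then $EX=s$ and $EX^2\le s$, so $E|X-s|\le\sqrt{s-s^2}$. The same holds for $Y$. Consequently

$$
E\min\{X,Y\}=s-\tfrac12E|X-Y|\ge s-\sqrt{s-s^2}.
$$

Since $z_t\ge\mu_i\min\{X,Y\}$, restricting (B.2) to $t\le\log2$ gives

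$$
P(i\in I\cap N)\ge\mu_i\int_{1/2}^1\left(1-\sqrt{\frac{1-s}{s}}\right)ds=(1-\arctan1)\,\mu_i>\frac{\mu_i}5 .\qquad∎
$$

## APPENDIX C: PROOF OF THEOREM 4.4

We average over random pairs of designs, extending the approach of Bavarian et al. (2020). Let $n=d^3$ with $d$ large. Choose $d$ disjoint blocks of $m'$ PSUs uniformly at random, and let the initial design select one of these blocks with equal probabilities. Construct the new design independently in the same way, with blocks of $m$ PSUs.

Some initial block meets some new block with probability at least

$$
1-(1-dm'/n)^{dm}=(1-o(1))\,mm'/d .
$$

When this happens, a one-to-one pairing of the blocks that pairs those two gives $\Omega_O\ge1/d$. Hence

$$
\text{average of }\Omega_O\ \ge\ (1-o(1))\,mm'/d^2 .\tag{C.1}
$$

Now fix a PRN procedure and a value of $\omega$. There are only finitely many designs under consideration, so we may assume that each returns one of its blocks. Let $a_i$ and $b_i$ be the probabilities, over the choice of designs, that the initial and new samples contain $i$. The average overlap for this $\omega$ is $\sum_ia_ib_i$. We have $\sum_ia_i=m'$ and $a_i\le m'/d^2$.

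Let $J$ be a set of $k$ PSUs, with $k\le n-dm'$. The number of sample PSUs in $J$ is at most the indicator that $J$ meets some block, plus the number of pairs in $J$ that lie in a common block. Therefore

$$
\sum_{i\in J}a_i\le1-\left(1-\frac{dm'}{n-k}\right)^k+d\binom{m'}2\frac{k^2}{n^2}.\tag{C.2}
$$

Arrange the $a_i$ in decreasing order $a_{(1)},a_{(2)},\dots$. Put $A(x)=d^2a_{(\lceil xd^2\rceil)}$ for $0<x\le d$, and $A(x)=0$ for $x>d$. Define $B$ from the $b_i$ in the same way. By the rearrangement inequality, $d^2\sum_ia_ib_i\le\int_0^\infty AB$. Also $A\le m'$, $\int A=m'$, $B\le m$ and $\int B=m$.

Fix $L>0$. By (C.2), for $0\le x\le L$,

$$
\int_0^xA\le1-e^{-m'x}+\eta,\qquad\int_0^xB\le1-e^{-mx}+\eta,
$$

where $\eta\to0$ as $d\to\infty$, uniformly in $x$, $\omega$ and the procedure.

Suppose $f$ is nonnegative and nonincreasing, and $\int_0^xh\le\eta$ for all $x\le L$. The second mean value theorem then gives $\int_0^Lfh\le\eta f(0+)$. Applying this first with $f=B$ and then with $f=m'e^{-m'x}$, we obtain

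$$
\int_0^LAB\le\int_0^Lm'e^{-m'x}B(x)\,dx+m\eta\le\frac{mm'}{m+m'}+(m+m')\eta .
$$

For $x\ge L$ we have $A(x)\le m'/L$, so $\int_L^\infty AB\le mm'/L$.

Choose $L$ large and then $d$ large, average over $\omega$, and compare with (C.1). The average expected overlap of the procedure is less than $\frac1{m+m'}+\varepsilon$ times the average of $\Omega_O$. The same strict inequality must hold for some pair of designs. ∎

## APPENDIX D: PROOF OF THEOREM 5.1

Let $(I^*,N^*)$ have an optimal joint distribution. Form $I^*_t$ and $N^*_t$ as in Lemma A.1, using the same variables $\tau_j$ for both, independent of $(I^*,N^*)$. Call an initial or new stratum *changed* if it meets $I^*\triangle N^*$, and *intact* otherwise. The expected number of changed initial strata is at most $D_O$, and so is the expected number of changed new strata.

For an arbitrary set $J$, define

$$
a_j(J)=p_j(J\cap G(j)),\qquad b_j(J)=\pi_j(J\cap H(j)),\qquad c_j(J)=\min\{a_j(J),b_j(J)\}.
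$$

These functions let us evaluate the thresholds of each design along the path of the other. All integrals below are over $0<t<\infty$. From (2.1) and (2.2),

$$
\sum_{j\in H}b_j(J)\le\max\{m_H-|J\cap H|,\,0\},\tag{D.1}
$$

$$
E\left[\int\sum_{j\in G}a_j(I^*_t)\,dt\ \Big|\ I^*,N^*\right]=E\left[\sum_{j\in I^*\cap G}\tau_j\ \Big|\ I^*,N^*\right]=m'_G .\tag{D.2}
$$

*Step 1. Changed strata contribute little.* We claim that

$$
E\int\sum_{j:\,H(j)\text{ changed}}c_j(I^*_t)\,dt\le2mD_O,\qquad E\int\sum_{j:\,G(j)\text{ changed}}c_j(N^*_t)\,dt\le2mD_O .\tag{D.3}
$$

By symmetry it suffices to prove the first inequality. Condition on $(I^*,N^*)$ and fix a changed stratum $H$. Let $k=|I^*\cap H|$ and $d=|(I^*\triangle N^*)\cap H|$. Then $d\ge1$ and $d\ge m_H-k$. We show that the conditional mean of $\int\sum_{j\in H}c_j(I^*_t)\,dt$ is at most $2md$.

For $r<k$, the period during which $|I^*_t\cap H|=r$ has mean length $1/(k-r)$. If $k\ge m_H$, then (D.1) bounds the mean integral by $\sum_{r<m_H}(m_H-r)/(k-r)\le m$.

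Suppose instead that $k<m_H$. Write $h_k=1+1/2+\dots+1/k$, with $h_0=0$, and note that $h_k\le(k+1)/2$. The time until all of $I^*\cap H$ has appeared contributes at most

$$
\sum_{r<k}\frac{m_H-r}{k-r}=k+(m_H-k)h_k .
$$

After that time, $b_j(I^*_t)=b_j(I^*)$ for $j\in H$, and these constants sum to at most $m_H-k$. Moreover, $c_j(I^*_t)$ vanishes once all of $I^*\cap G(j)$ has appeared, which happens at a time with mean at most $h_m$. The remaining contribution is thus at most $(m_H-k)h_m$. Since $k\le m-1$, the total is at most $k+d(h_k+h_m)\le2md$. Summing over changed $H$ and taking expectations proves (D.3).

*Step 2. The two sets of thresholds nearly agree.* Put

$$
\Lambda=E\int\sum_{j:\,G(j)\text{ intact}}c_j(N^*_t)\,dt .
$$

We claim that

$$
\Lambda\ge\Omega_O-7mD_O .\tag{D.4}
$$

Let $\sigma_j(J)$ be 1 if $a_j(J)\le b_j(J)$ and 0 otherwise, and put

$$
Y_j(t)=\sigma_j(I^*_t)\,a_j(I^*_t)+\bigl(1-\sigma_j(N^*_t)\bigr)\,b_j(N^*_t).
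$$

Applying (A.1) to each design gives

$$
E\int Y_j(t)\,dt=E\Bigl[\mathbf 1\{j\in I^*\}\,\sigma_j(I^*_{\tau_j-})+\mathbf 1\{j\in N^*\}\bigl(1-\sigma_j(N^*_{\tau_j-})\bigr)\Bigr].
$$

If $G(j)$ and $H(j)$ are both intact, the two paths agree on $G(j)\cup H(j)$ at all times. Then $a_j$, $b_j$ and $\sigma_j$ take the same values on both paths. If also $j\in I^*\cap N^*$, the expression in brackets is 1. Every stratum contains at most $m$ elements of $I^*\cap N^*$, so

$$
E\int\sum_jY_j(t)\,dt\ge\Omega_O-2mD_O .\tag{D.5}
$$

On the other hand, $Y_j(t)\le c_j(I^*_t)+c_j(N^*_t)$ always, and $Y_j(t)=c_j(N^*_t)$ when both strata of $j$ are intact. Hence

$$
Y_j(t)\le c_j(N^*_t)+\mathbf 1\{H(j)\text{ changed}\}\,c_j(I^*_t)+\mathbf 1\{G(j)\text{ changed}\}\,a_j(I^*_t).
$$

Sum over $j$, integrate, and take expectations. By (D.3) and (D.2), the three terms contribute at most $\Lambda+2mD_O$, $2mD_O$ and $mD_O$, respectively. With (D.5), this proves (D.4).

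*Step 3. Few strata contain a disagreement.* Given $(I^*,N^*)$ and the $\tau_j$, generate the list from its conditional distribution given that the path $(N_t)$ equals $(N^*_t)$. By Lemma A.1, the list has the correct unconditional distribution. Select $I$ from this list.

Call a point $(t,u)$ of PSU $j$ *exceptional* if $u$ is less than exactly one of $a_j(N_{t-})$ and $b_j(N_{t-})$. If an initial stratum $G$ has no exceptional point, then $I_t\cap G=N_t\cap G$ for all $t$. This follows by induction over the points of $G$. As long as the equality holds, the initial threshold $a_j(I_{t-})$ equals $a_j(N_{t-})$, so the two samples make the same decision on the next point.

The exceptional points with $a_j\le u<b_j$ have expected number

$$
E\int\sum_j\bigl(b_j(N_t)-c_j(N_t)\bigr)\,dt\le|N|-\Lambda .
$$

Those with $b_j\le u<a_j$ are rejected by the new design. By Lemma A.2, their expected number in intact initial strata is

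$$
E\int\sum_{j:\,G(j)\text{ intact}}\bigl(a_j(N^*_t)-c_j(N^*_t)\bigr)\,dt=\sum_Gm'_G\,P(G\text{ intact})-\Lambda .
$$

Here we used (D.2) and the fact that $a_j(N^*_t)=a_j(I^*_t)$ when $G(j)$ is intact.

A stratum with $I\cap G\ne N\cap G$ is either changed or contains one of the points just counted. Since $m'_G\ge1$, the expected number of such strata is at most

$$
\sum_G\bigl[P(G\text{ changed})+m'_GP(G\text{ intact})\bigr]+|N|-2\Lambda\le|I|+|N|-2\Lambda\le(1+14m)D_O,
$$

by (2.3) and (D.4). Each such stratum contains at most $m$ elements of $I\setminus N$. Thus $E|I\setminus N|\le15m^2D_O$. Interchanging the designs gives the same bound for $E|N\setminus I|$. ∎

## APPENDIX E: PROOF OF THEOREM 5.2

Call each nonempty intersection $C=G\cap H$ a *cell*. Let $R$ be a random set whose intersections with the cells are independent, with $R\cap C$ distributed as $I\cap C$. The cells of a given $H$ lie in different initial strata, so $R\cap H$ is distributed as $I\cap H$. These sets are also independent for different $H$.

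Apply the stratumwise optimal conditional probabilities to $R$, independently in each $H$. This produces a sample $N$ with exactly the new design, and $E|R\triangle N|=D_S$. By the triangle inequality, it remains to couple $I$ with $R$ so that

$$
E|I\triangle R|\le18m^22^mD_S .\tag{E.1}
$$

For $K\subset C$ with $p_K>0$, let $\varepsilon_C(K)=P(I\cap C\ne K\mid K\subset I)$. If $S$ is a possible value of $I\cap G$, then (4.1) gives $p_S\le\prod_{C\subset G}p_{S\cap C}$. Therefore

$$
P(R\cap G=S)=\prod_{C\subset G}p_{S\cap C}\bigl(1-\varepsilon_C(S\cap C)\bigr)\ge p_S\Bigl(1-\sum_{C\subset G}\varepsilon_C(S\cap C)\Bigr).
$$

We can thus couple $I\cap G$ and $R\cap G$ so that they differ with probability at most $\sum_{C\subset G}E\,\varepsilon_C(I\cap C)$. Do this independently for each $G$.

Let $k_C$ be a most probable value of $X_C=|I\cap C|$, and let $\theta_C=P(X_C\ne k_C)$. Then

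$$
E\,\varepsilon_C(I\cap C)\le\theta_C+\sum_{K\subset C,\ |K|=k_C}P(K\subsetneq I\cap C)\le(1+2^{m-1})\theta_C\le2^m\theta_C .
$$

Since $E|R|=|I|$, it follows that

$$
E|I\triangle R|=2E|I\setminus R|\le2m\,2^m\sum_C\theta_C .\tag{E.2}
$$

Fix $H$, and let $D_H$ be its term in $D_S$. We show that $\theta=\sum_{C\subset H}\theta_C$ is at most $9mD_H$. The variable $X=\sum_{C\subset H}X_C$ is a sum of independent terms and satisfies $E|X-m_H|\le D_H$. Also $\theta_C\le P(X_C\ne0)$, so $\theta\le EX\le m+D_H$. This settles the case $D_H\ge1/8$.

Suppose $D_H<1/8$. Since $P(X=m_H)\ge1-D_H$, independence implies that the sum of any subfamily of the $X_C$ takes some value with probability at least $1-D_H$. In particular, each $\theta_C<1/8$.

Consider a subfamily whose $\theta_C$ have total $\theta'\le1/2$. Its sum equals $\sum k_C$ with probability at least $1/2$, so this must be the value just mentioned. The sum differs from this value whenever exactly one term differs from its $k_C$, which has probability at least $\theta'(1-\theta')\ge\theta'/2$. Hence $\theta'\le2D_H<1/4$. If cells are added one at a time, the total can therefore never pass $1/2$. We conclude that $\theta\le2D_H$.

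Summing over $H$ and using (E.2) proves (E.1). ∎

## APPENDIX F: PROOF OF THEOREM 5.4

If $\delta=0$, the designs coincide and so do their samples. Otherwise put $\eta=\delta\log(e/\delta)$, so that $\delta\le\eta\le1$. Take $(I^*_t,N^*_t)$ as in Appendix D, fix $t$, and put

$$
C=I^*_t\cap N^*_t,\qquad R=I^*\setminus I^*_t,\qquad R'=N^*\setminus N^*_t .
$$

Both $E|I^*_t\setminus C|$ and $E|N^*_t\setminus C|$ are at most $\delta M$.

*Step 1. The thresholds at $C$ nearly agree.* We claim that

$$
E\sum_j\min\{p_j(C),\pi_j(C)\}\ge M\bigl(e^{-t}-\delta-4\sqrt\eta\bigr).\tag{F.1}
$$

Condition on $I^*_t=J$. By Lemma A.1 and (4.1), the probability that $R$ contains a given set $V$ is at most $\prod_{j\in V}p_j(J)$. For a fixed set $F$ and $\lambda>0$, it follows that

$$
E\,e^{\lambda|R\cap F|}=\sum_{V\subset F}(e^\lambda-1)^{|V|}P(V\subset R)\le\exp\Bigl((e^\lambda-1)\sum_{j\in F}p_j(J)\Bigr).
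$$

For $K\subset J$, define

$$
F(K)=\{j:p_j(K)\le\pi_j(K)\},\qquad Z_K=|R\cap F(K)|-\sum_{j\in F(K)}p_j(J).
$$

If $\lambda\le1$, then $e^\lambda-1-\lambda\le\lambda^2$, so $Ee^{\lambda Z_K}\le e^{\lambda^2M}$ for each fixed $K$. The set $C$ may depend on $R$, but it is one of the subsets of $J$. Hence

$$
E\bigl[\delta^{|J\setminus C|}e^{\lambda Z_C}\bigr]\le\sum_{K\subset J}\delta^{|J\setminus K|}\,Ee^{\lambda Z_K}\le(1+\delta)^Me^{\lambda^2M}.
$$

Remove the conditioning and apply Jensen's inequality to obtain

$$
\lambda\,EZ_C\le\delta M\log(1/\delta)+\delta M+\lambda^2M=(\eta+\lambda^2)M .
$$

With $\lambda=\sqrt\eta$, this gives $EZ_C\le2M\sqrt\eta$. Since $p_j(I^*_t)\le p_j(C)$ by (4.1),

$$
E|R\cap F(C)|\le E\sum_{j\in F(C)}p_j(C)+2M\sqrt\eta .
$$

The same argument for the new design, using the complements of the sets $F(K)$, gives

$$
E|R'\setminus F(C)|\le E\sum_{j\notin F(C)}\pi_j(C)+2M\sqrt\eta .
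$$

The two left sides sum to at least $E|R\cap R'|=e^{-t}(1-\delta)M$. This proves (F.1).

*Step 2. Disagreements accumulate slowly.* Let $f(t)=E|N_t\setminus I_t|/M$. Couple the procedure with the variables of Step 1 so that $I_t=I^*_t$. By (4.1) and (2.2),

$$
\sum_j\max\{\pi_j(C)-\pi_j(N_t),0\}\le\sum_j\bigl(\pi_j(C\cap N_t)-\pi_j(N_t)\bigr)=|N_t\setminus C|\le|N_t\setminus I_t|+|I_t\setminus C| .
$$

Similarly, $\sum_j\max\{p_j(C)-p_j(I_t),0\}=|I_t\setminus C|$. Combining these relations with (F.1) and $\delta\le\sqrt\eta$, we obtain

$$
E\sum_j\min\{p_j(I_t),\pi_j(N_t)\}\ge M\bigl(e^{-t}-f(t)-\gamma\bigr),\qquad\gamma=7\sqrt\eta .
$$

The left side is the expected rate at which PSUs enter both samples simultaneously. The expected rate at which they enter $N_t$ is $Me^{-t}$. Hence $f(t)\le\int_0^t(f(s)+\gamma)\,ds$, and Gronwall's inequality gives $f(t)\le\gamma e^t$. Therefore, for every $t\ge0$,

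$$
\frac{D_L}{2M}=\frac{E|N\setminus I|}{M}\le f(t)+\frac{E|N\setminus N_t|}{M}\le\gamma e^t+e^{-t}.
$$

If $\gamma\le1$, take $e^{-t}=\sqrt\gamma$ to obtain the bound $2\sqrt\gamma\le6\eta^{1/4}$. If $\gamma>1$, this bound exceeds 1 and holds trivially. ∎

## REFERENCES

Anari, N., Haqi, A., and Ma, E. (2026), "On Rounding on the Hypersimplex," arXiv:2606.00996.

Anari, N., Oveis Gharan, S., and Vinzant, C. (2018), "Log-Concave Polynomials, Entropy, and a Deterministic Approximation Algorithm for Counting Bases of Matroids," *Proceedings of the 59th IEEE Symposium on Foundations of Computer Science*, 35-46.

Angel, O., and Spinka, Y. (2019), "Pairwise Optimal Coupling of Multiple Random Variables," arXiv:1903.00632.

Bavarian, M., Ghazi, B., Haramaty, E., Kamath, P., Rivest, R.L., and Sudan, M. (2020), "Optimality of Correlated Sampling Strategies," *Theory of Computing*, 16(12), 1-18.

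Borcea, J., Brändén, P., and Liggett, T.M. (2009), "Negative Dependence and the Geometry of Polynomials," *Journal of the American Mathematical Society*, 22, 521-567.

Brändén, P., and Jonasson, J. (2012), "Negative Dependence in Sampling," *Scandinavian Journal of Statistics*, 39, 830-838.

Causey, B.D., Cox, L.H., and Ernst, L.R. (1985), "Applications of Transportation Theory to Statistical Problems," *Journal of the American Statistical Association*, 80, 903-909.

Cesari, T., and Colomboni, R. (2026), "Sharp Normalized Covariance Bounds and Constant-Stretch Correlated Sampling on the Hypersimplex," arXiv:2607.13990.

Charikar, M. (2002), "Similarity Estimation Techniques from Rounding Algorithms," *Proceedings of the 34th ACM Symposium on Theory of Computing*, 380-388.

Chen, Y., and Eldan, R. (2022), "Localization Schemes: A Framework for Proving Mixing Bounds for Markov Chains," arXiv:2203.04163.

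Ernst, L.R. (1986), "Maximizing the Overlap Between Surveys When Information Is Incomplete," *European Journal of Operational Research*, 27, 192-200.

Ernst, L.R. (2001), "Retrospective Assignment of Permanent Random Numbers for Ohlsson's Exponential Sampling Overlap Maximization Procedure for Designs with More Than One Sample Unit per Stratum," Bureau of Labor Statistics research paper.

Ernst, L.R., and Ikeda, M.M. (1994), "A Reduced-Size Transportation Algorithm for Maximizing the Overlap Between Surveys," Bureau of the Census, Statistical Research Division, Research Report Series, No. RR-93/02 (revised).

Gabler, S. (1984), "On Unequal Probability Sampling: Sufficient Conditions for the Superiority of Sampling Without Replacement," *Biometrika*, 71, 171-175.

Grafström, A., and Matei, A. (2015), "Coordination of Conditional Poisson Samples," *Journal of Official Statistics*, 31, 649-672.

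Holenstein, T. (2007), "Parallel Repetition: Simplifications and the No-Signaling Case," *Proceedings of the 39th ACM Symposium on Theory of Computing*, 411-419.

Keyfitz, N. (1951), "Sampling With Probabilities Proportional to Size: Adjustment for Changes in the Probabilities," *Journal of the American Statistical Association*, 46, 105-109.

Khot, S., and Naor, A. (2006), "Nonembeddability Theorems via Fourier Analysis," *Mathematische Annalen*, 334, 821-852.

Kleinberg, J., and Tardos, É. (2002), "Approximation Algorithms for Classification Problems with Pairwise Relationships: Metric Labeling and Markov Random Fields," *Journal of the ACM*, 49, 616-639.

Li, C.T., and Anantharam, V. (2019), "Pairwise Multi-marginal Optimal Transport and Embedding for Earth Mover's Distance," arXiv:1908.01388.

Naor, J., Raju, N., Shetty, A., Srinivasan, A., Valieva, R., and Wajc, D. (2026), "Dimension-Free Correlated Sampling for the Hypersimplex," *17th Innovations in Theoretical Computer Science Conference*, 104:1-104:20.

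Ohlsson, E. (2000), "Coordination of PPS Samples Over Time," *Proceedings of the Second International Conference on Establishment Surveys*, American Statistical Association, 255-264.
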